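\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}[1]{{\rm E}\left[{#1}\right]}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\CF}{C_{\rm FB}}

\begin{document}
\title{Feedback Adds a Bounded Number of Bits to the\\ Capacity of a Gaussian Block Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacities of fading channels with and without feedback are compared. For block fading where the channel coefficients and the receiver's side information are jointly Gaussian, feeding back everything the receiver observes increases capacity by at most an explicit constant. The constant depends only on the dimensions of the model, and not on the signal-to-noise ratio (SNR), the means, or the correlations. Adaptive codewords thus cannot improve the pre-log, even for multi-antenna channels whose pre-log is not known. With one more term, the bound extends to fading that is affine in a state vector with finite variance and finite differential entropy. For stationary flat Rayleigh or Rician fading with any numbers of antennas, arbitrary Doppler spectral densities, and spatial correlations that are piecewise smooth in the Doppler frequency, the gain is $o(\log {\rm SNR})$. For flat Rayleigh or Rician fading with $M$ transmit antennas and one receive antenna, the gain is at most $\log(M+1)+2.12$ nats for every SNR and every memory. Two examples, in which the side information is fed back, mark the limits of the theory. The gain per symbol is unbounded over the class of single-antenna Rayleigh channels with intersymbol interference. Also, for a non-Gaussian fading law with $N$ antennas at each end, feedback raises the pre-log from zero to at least $N-1$.
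\end{abstract}

\section{Introduction}
\label{sec:intro}
Feedback does not increase the capacity of a memoryless channel~\cite{Shannon56}. For additive Gaussian noise with memory, it can at most double the capacity~\cite{Ebert70}, and it adds at most half a bit per real symbol~\cite{Cover89}. The latter bound holds for every signal-to-noise ratio (SNR) and every noise covariance, and one need not know either capacity to apply it. This paper studies the corresponding question for fading, where the Gaussian process multiplies the input.

Feedback has more uses on a fading channel. The receiver can return its channel outputs and its channel state information (CSIR). The transmitter can then control power, form beams, and decide which fading coefficients to excite next. The last option matters at high SNR, because each unknown coefficient that is excited can cost a degree of freedom. It is therefore not evident that feedback preserves the \emph{pre-log}, i.e., the high-SNR ratio of the capacity to $\log {\rm SNR}$.

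\subsection{Fading with Memory}
Without feedback, the pre-log is known for multi-input, multi-output (MIMO) channels that are constant over a block and whose matrix has finite differential entropy~\cite{Zheng02,Ngo20}. For fading that varies within a block, there are results for one transmit antenna~\cite{Morgenshtern13} and for generic correlations with sufficiently many receive antennas~\cite{Koliander14}. The pre-log depends delicately on the correlations. For example, \cite{Koliander14} leaves open the case where all antenna pairs have the same correlation matrix.

The closest earlier work on feedback is by Moser~\cite{Moser14}. For regular fading, the capacity grows as $\log\log{\rm SNR}$~\cite{Lapidoth03}, and \cite{Moser14} shows that feedback does not change the constant term if there is one transmit antenna. The same paper shows that feedback does not increase the pre-log of scalar non-regular Gaussian fading. At low SNR, on the other hand, feedback can multiply the capacity by a large factor~\cite{Borade10}. We are not aware of an SNR-independent bound on the feedback gain for general correlated MIMO fading, or of a proof that the two pre-logs agree.

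\subsection{In-Block Feedback}
The capacity of block fading with in-block feedback is an optimization over \emph{adaptive codewords}, which specify the next input for every possible feedback string~\cite{Kramer14}. Our starting point is Kramer's study~\cite[Sec.~IX]{Kramer23}. It expresses the capacity as a directed information, gives achievable rates, and gives upper bounds in which the fading is revealed to the receiver. Such bounds miss the cost of learning the channel, and~\cite{Kramer23} asks for better ones, pointing to duality as a tool. We show that, for Gaussian block fading, the capacity without feedback plus a constant is an upper bound.

\subsection{Auxiliary Models}
Consider a channel $p(y|x)$ with block length $L$, power $P$, and capacity $C(P)$ without feedback. The duality method~\cite{Lapidoth03} seeks an output density $q(y)$ and a $\lambda\ge0$ such that
\begin{align}
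 \int p(y|x)\log\frac{p(y|x)}{q(y)}\,dy \le LC(P)+\lambda\left(\|x\|^2-LP\right)
 \label{eq:avg-duality}
\end{align}
for all $x$. This does not bound rates with feedback, since $x$ then depends on $y$. Our main step is to show that, for a Gaussian auxiliary model and at a constant cost, the bound holds for \emph{every} $y$ rather than on average.

We choose $q(y)$ as Shtarkov's normalized maximum likelihood density~\cite{Shtarkov87}, and must then find a good input without feedback. The transmitter draws a fictitious output from $q(y)$ and sends the input that best explains it. The channel acts on this input with fresh fading, and the difficulty is to show that the true output has nearly as much entropy as the fictitious one. The two outputs are related by maps with a bounded number of preimages. The Jacobian determinant of these maps is a polynomial in the fading that equals one at a known point, so it is rarely small.

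B\'ezout's theorem and logarithms of Jacobian determinants were used to bound output entropies in~\cite{Koliander14}; see also~\cite{Morgenshtern13}. Selecting one member of an algebraic family per point, and then counting preimages and factoring the Jacobian determinant, follows an argument of Katz and Rogers for the Kakeya problem~\cite{Katz18}.

\subsection{Organization}
Sec.~\ref{sec:prelim} collects notation and tools. Secs.~\ref{sec:block}--\ref{sec:miso} give upper bounds on the feedback gain.
\begin{itemize}
\item Theorem~\ref{thm:block} in Sec.~\ref{sec:block} is the main result. It gives an SNR-independent bound for block fading that is affine in a state with finite variance and finite differential entropy. This includes all jointly Gaussian fading and CSIR.
\item Theorem~\ref{thm:stationary} in Sec.~\ref{sec:stationary} shows that feedback preserves the pre-log of stationary flat Gaussian MIMO fading with spectra of the form~\eqref{eq:spectra}.
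\item Theorem~\ref{thm:miso} in Sec.~\ref{sec:miso} treats flat Rayleigh or Rician fading with one receive antenna. Here the bound is independent of the memory, as in~\cite{Cover89}.
\end{itemize}
Sec.~\ref{sec:large} gives channels with large gains.
\begin{itemize}
\item Theorem~\ref{thm:isi} shows that no memory-independent bound exists for Gaussian fading with intersymbol interference (ISI) and CSIR, even with single antennas.
\item Proposition~\ref{prop:singular} shows that feedback can increase the pre-log if the entropy condition of Theorem~\ref{thm:block} is dropped.
\end{itemize}
Sec.~\ref{sec:conclusions} lists open problems, and the appendices contain the longer proofs.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Basic Notation}
Logarithms are natural and $\gamma\approx0.5772$ is Euler's constant. Matrices are bold, ${\bf A}^\tp$ and ${\bf A}^\dag$ are the transpose and conjugate transpose, and ${\bf A}\succeq{\bf 0}$ means positive semi-definite. We write $X^L=(X_1,\dots,X_L)$ and abbreviate circularly-symmetric complex Gaussian as CSCG. The standard real Gaussian density in any dimension is $\varphi$.

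\subsection{Entropy and Information Bounds}
For any density $q$ we have
\begin{align}
 h(Y)\le\E{-\log q(Y)},\qquad I(A;Y)\le\E{\log\frac{p(Y|A)}{q(Y)}}.
 \label{eq:duality}
\end{align}
We also use the Donsker--Varadhan inequality for probability measures $\mu,\mu'$:
\begin{align}
 {\rm E}_\mu[f]\le D(\mu\|\mu')+\log {\rm E}_{\mu'}\left[e^f\right].
 \label{eq:DV}
\end{align}
If the scalar $G$ is a constant plus a CSCG variable, then
\begin{align}
 \E{\log(1+|G|^2)}\ge\log\left(1+\E{|G|^2}\right)-\gamma.
 \label{eq:jensen-gap}
\end{align}
Indeed, for unit variance and $t=|\E{G}|^2$, the function $\E{\log|G|^2}$ equals $-\gamma$ at $t=0$ and has derivative $(1-e^{-t})/t\ge1/(1+t)$; see~\cite{Lapidoth03}. Hence $\E{\log|G|^2}\ge\log\E{|G|^2}-\gamma$, and~\eqref{eq:jensen-gap} follows by the convexity of $\log(1+e^u)$.

\subsection{Polynomials}
We use B\'ezout's theorem in the following form~\cite[Sec.~11.5]{Bochnak98}. Consider $k$ real polynomial equations in $k$ unknowns. The number of real solutions at which the Jacobian matrix is invertible is at most the product of the degrees. We further need a small-value estimate of a standard type, with explicit constants.

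\begin{lemma}\label{lem:poly}
Let $g$ be a real polynomial on $\mathbb R^k$ with degree at most $n\ge1$ and with $g(z_0)=1$. If the random vector $\zeta$ has divergence $D<\infty$ from $\set N(0,{\bf I})$, then
\begin{align}
 \E{\log|g(\zeta)|}\ge-n\log\left(8e\,(2k+1+\|z_0\|^2)\right)-2nD.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\subsection{Stationary Processes}
Consider a stationary vector process with spectral density matrix ${\bf S}(f)$, $0\le f<1$, and let ${\bf R}_L$ be the covariance matrix of $L$ successive vectors. The multivariate Szeg\H{o} formula~\cite{Wiener57} states that, as $L\to\infty$,
\begin{align}
 \beta_L:=\frac1L\log\det({\bf I}+P\,{\bf R}_L)\;\to\;
 \beta_\infty:=\int_0^1\log\det({\bf I}+P\,{\bf S}(f))\,df.
 \label{eq:szego}
\end{align}

\section{Channels with In-Block Feedback}
\label{sec:block}
\subsection{Model and Capacity}
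\label{subsec:model}
Each block has inputs $X_\ell\in\mathbb C^M$ and outputs
\begin{align}
 Y_\ell=\sum_{k=1}^{\ell}{\bf H}_{\ell k}(S)\,X_k+Z_\ell\in\mathbb C^N,\qquad \ell=1,\dots,L.
 \label{eq:model}
\end{align}
The $Z_\ell\sim\mathcal{CN}(0,{\bf I})$ and the state $S\in\mathbb R^r$, $r\ge1$, are mutually independent, and they are drawn anew for each block. The matrices ${\bf H}_{\ell k}(s)$ are arbitrary affine functions of $s$. The CSIR $S_R$ consists of the first $r_R$ entries of $S$, where $0\le r_R\le r$. We assume that $S$ has zero mean, identity covariance matrix, and
\begin{align}
 D:=\frac r2\log(2\pi e)-h(S)<\infty.
 \label{eq:D}
\end{align}
Note that $D$ is the divergence of $S$ from $\set N(0,{\bf I})$. By whitening, all jointly Gaussian fading and CSIR have this form with $D=0$. One may take $r$ as the rank of their joint real covariance matrix, or $r=1$ if this rank is zero.

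We permit complete feedback: $X_\ell$ is a function of $S_R$, $Y^{\ell-1}$, and an adaptive codeword $A$ that is independent of the state and noise. The capacities without and with feedback are (see~\cite[Thm.~2]{Kramer14},~\cite[Sec.~IX]{Kramer23})
\begin{align}
 C(P)=\sup_{X^L}\frac1L I(X^L;Y^L,S_R),\qquad
 \CF(P)=\sup_{A}\frac1L I(A;Y^L,S_R).
 \label{eq:capacities}
\end{align}
Both suprema are subject to $\sum_\ell\E{\|X_\ell\|^2}\le LP$, and in the first $X^L$ is independent of the state and noise. The function $C(P)$ is finite, non-decreasing, and concave.

It is convenient to use real vectors. Let $X\in\mathbb R^m$ stack the real and imaginary parts of $X^L$. Let $\Yt\in\mathbb R^n$ stack $S_R$ and the real and imaginary parts of $\sqrt2\,Y^L$. The dimensions are
\begin{align}
 m=2ML,\qquad n=2NL+r_R.
\end{align}
Similarly, let $W$ stack $S$ and the real and imaginary parts of $\sqrt2\,Z^L$. Then $W$ has zero mean, identity covariance matrix, and divergence $D$ from $\set N(0,{\bf I})$. We have $\Yt=F(X,W)$ where
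\begin{align}
 F(x,w)={\bf B}x+{\bf G}(x)\,w.
 \label{eq:F}
\end{align}
Here ${\bf B}$ is constant, ${\bf G}(x)$ is affine in $x$, and only the first $r$ columns of ${\bf G}(x)$ depend on $x$. The derivative $\partial F/\partial x$ is an affine function ${\bf H}(s)$ of the state part $s$ of $w$. The columns of ${\bf G}(x)$ that multiply the CSIR and the noise form a square matrix with determinant one, so $\det({\bf G}(x){\bf G}(x)^\tp)\ge1$ by the Cauchy--Binet formula.

\subsection{Forward Model}
Our auxiliary model treats $W$ as Gaussian with a reduced state variance. Define the diagonal matrix ${\bf\Sigma}$ by
\begin{align}
 w^\tp{\bf\Sigma}^{-1}w=\|w\|^2+\frac nr\,\|s\|^2
 \label{eq:Sigma}
\end{align}
and let $q(y|x)$ be the density of $F(x,W)$ when $W\sim\set N(0,{\bf\Sigma})$. Its covariance matrix is ${\bf Q}(x)={\bf G}(x){\bf\Sigma}{\bf G}(x)^\tp$. By the Cauchy--Binet formula, $\det{\bf Q}(x)$ is a polynomial of degree at most $2r$ that is bounded away from zero. We have
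\begin{align}
 -\log q(y|x)=\frac12\log\det(2\pi{\bf Q}(x))+\frac12\min_{w:\,F(x,w)=y}w^\tp{\bf\Sigma}^{-1}w
 \label{eq:qyx}
\end{align}
and the minimizer is
\begin{align}
 \hat w(x,y)={\bf\Sigma}\,{\bf G}(x)^\tp{\bf Q}(x)^{-1}(y-{\bf B}x).
 \label{eq:what}
\end{align}
The following property of causal feedback is standard. Let $x(a,y)$ be the input that the adaptive codeword $a$ selects along the output string $y$.

\begin{lemma}\label{lem:causal}
If $W\sim\set N(0,{\bf\Sigma})$, then the density of $\Yt$ given $A=a$ is $q(y\,|\,x(a,y))$. Similarly, suppose the fading and CSIR are a constant plus a CSCG vector, and let ${\bf K}(x)$ be the covariance matrix of $Y^L$ given $S_R$ for the fixed input $x$. Then
\begin{align}
 h(Y^L|A,S_R)=\E{\log\det(\pi e\,{\bf K}(X))}.
 \label{eq:causal-entropy}
\end{align}
\end{lemma}
\begin{proof}
Given $A$, $S_R$, and $Y^{\ell-1}$, the inputs $X^\ell$ are constants. By induction on $\ell$, the conditional law of $(W,Y_\ell)$ is the same as if these constants had been chosen in advance. Multiplying the conditional densities gives the first claim. For the second, the conditional law of $Y_\ell$ is Gaussian with a covariance matrix that depends only on $x^\ell$, and the determinants of these $L$ matrices multiply to $\det{\bf K}(x)$.
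\end{proof}

\subsection{Pointwise Duality and the Feedback Gain}
The next result is the pointwise version of~\eqref{eq:avg-duality}.

\begin{proposition}\label{prop:pointwise}
For the model of Sec.~\ref{subsec:model} and any $P>0$, there are $\lambda>0$ and a density $q(y)$ such that
\begin{align}
 \log\frac{q(y|x)}{q(y)}\le LC(P)+\Delta_0+\lambda\left(\|x\|^2-LP\right)
 \label{eq:pointwise}
\end{align}
for all $x\in\mathbb R^m$ and $y\in\mathbb R^n$, where
\begin{align}
 \Delta_0=m\log(2r+3)+n\log(355(r+2))+(2n+1)D.
 \label{eq:Delta0}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pointwise}.
\end{proof}

\begin{theorem}\label{thm:block}
For every channel~\eqref{eq:model} whose state satisfies~\eqref{eq:D}, and for every $P>0$, we have
\begin{align}
 0\le\CF(P)-C(P)\le\frac{m\log(2r+3)+n\log(600(r+2))+(2n+2)D}{L}.
 \label{eq:main}
\end{align}
In particular, for jointly Gaussian fading and CSIR the bound depends only on $M$, $N$, $L$, $r$, and $r_R$.
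\end{theorem}
\begin{proof}
The left inequality holds because one may ignore the feedback. For any $A$ that meets the power constraint, we have
\begin{align}
 I(A;\Yt)
 &\overset{(a)}{\le}\E{\log\frac{p(\Yt|A)}{q(\Yt|X)}}+\E{\log\frac{q(\Yt|X)}{q(\Yt)}}\nonumber\\
 &\overset{(b)}{\le}D\big(P_W\,\|\,\set N(0,{\bf\Sigma})\big)+LC(P)+\Delta_0\nonumber\\
 &\overset{(c)}{\le}D+\frac n2+LC(P)+\Delta_0.
 \label{eq:main-steps}
\end{align}
Step $(a)$ is~\eqref{eq:duality}. For step $(b)$, note that $\Yt$ is a function of $W$ given $A=a$. By Lemma~\ref{lem:causal}, the first term is the average divergence between the images of $P_W$ and $\set N(0,{\bf\Sigma})$ under this function, so data processing applies. The second term is bounded by~\eqref{eq:pointwise}. Step $(c)$ follows by~\eqref{eq:Sigma}, $\E{\|S\|^2}=r$, and $\det{\bf\Sigma}\le1$. Finally, we have $355\sqrt e<600$.
\end{proof}

\begin{remark}
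For Gaussian fading without CSIR, the bound is $2M\log(2r+3)+2N\log(600(r+2))$. If the fading is flat and constant over a block, then $r\le2MN$ and the bound does not depend on $L$. In general $r\le2MNL^2$, so the bound grows at most logarithmically with $L$. This slow growth is needed in Sec.~\ref{sec:stationary}. We have not optimized the numerical constants.
\end{remark}

\begin{remark}
The proof extends to noisy state information that only the transmitter sees. Suppose $X_\ell$ may also depend on a variable $S_T$, where $(S,S_T)$ is independent of $A$ and the noise. Then~\eqref{eq:main} holds with $I(S;S_T|S_R)$ added to the numerator. To see this, let $\mu'$ be the law under which $W\sim\set N(0,{\bf\Sigma})$ and $S_T$ is drawn from $P_{S_T|S_R}$. The proof of Lemma~\ref{lem:causal}, started by conditioning on $(S_R,S_T)$, shows that $p(\Yt|a)/q(\Yt|X)$ has mean one under $\mu'$. By~\eqref{eq:DV}, the first term in~\eqref{eq:main-steps} is at most $D(P_{W,S_T}\|\mu')=D(P_W\|\set N(0,{\bf\Sigma}))+I(S;S_T|S_R)$.
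\end{remark}

\section{Stationary Fading}
\label{sec:stationary}
\subsection{Model and Capacity}
Consider the channel $Y_t={\bf H}_tX_t+Z_t$ without CSIR. Suppose the $N\times M$ matrices ${\bf H}_t$ have a constant mean $\bar{\bf H}$, and the entries of ${\bf H}_t-\bar{\bf H}$ form a stationary CSCG process with $MN\times MN$ spectral density matrix ${\bf S}(f)$. Let $C^{(L)}$ and $\CF^{(L)}$ be the quantities~\eqref{eq:capacities} for $L$ successive symbols, and define the information capacities
\begin{align}
 \bar C(P)=\sup_L C^{(L)}(P),\qquad \bar C_{\rm FB}(P)=\limsup_{L\to\infty}\CF^{(L)}(P).
\end{align}
Independent input blocks give $C^{(kL)}\ge C^{(L)}$, so $\bar C\le\bar C_{\rm FB}$. Rates below $\bar C$ are achieved by random codes with independent blocks because the fading is mixing. By Fano's inequality, rates above $\bar C_{\rm FB}$ are not achievable with feedback.

We study spectra of the form
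\begin{align}
 {\bf S}(f)=\sum_{i=1}^{I}s_i(f)\,{\bf A}_i(f)
 \label{eq:spectra}
\end{align}
where the $s_i(f)\ge0$ are measurable, and the ${\bf A}_i(f)\succeq{\bf 0}$ are infinitely differentiable except at finitely many $f$. Constant ${\bf A}_i$ already cover independent antenna pairs and separable space-time correlation, with arbitrary Doppler spectral densities. Variable ${\bf A}_i$ let the direction of a path depend on its Doppler shift.

\subsection{Reduction to Blocks}
For a measurable $\set F\subseteq[0,1)$, write ${\bf H}_t=\bar{\bf H}+{\bf H}'_t+{\bf H}''_t$. The processes ${\bf H}'$ and ${\bf H}''$ are independent, and their spectral densities ${\bf S}'$ and ${\bf S}''$ are the restrictions of ${\bf S}$ to $\set F$ and to its complement. Let $\beta'_L$ and $\beta''_L$ be the corresponding values in~\eqref{eq:szego}.

\begin{lemma}\label{lem:blocks}
There is a $c$ that depends only on $M$ and $N$ such that, for all $\set F$, $L$, and $P>0$,
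\begin{align}
 \bar C_{\rm FB}(P)-\bar C(P)\le\beta'_L-\beta'_\infty+\beta''_\infty+c\log(2L).
 \label{eq:blocks}
\end{align}
\end{lemma}
\begin{proof}
Consider $k$ blocks of length $L$, and let the subscript $[i]$ select block $i$. For a fixed input string $x$, let ${\bf K}'(x)$ be the covariance matrix of the string ${\bf H}'_tx_t+Z_t$, and define ${\bf K}''(x)$ similarly. We first show that
\begin{align}
 \sum_{i=1}^k\log\det{\bf K}'(x_{[i]})-\log\det{\bf K}'(x)&\le kL(\beta'_L-\beta'_{kL})+N\|x\|^2/P \label{eq:tc}\\
 \log\det{\bf K}''(x)&\le kL\,\beta''_{kL}+N\|x\|^2/P. \label{eq:genie}
\end{align}
Suppose first that $\|x_t\|^2\le P$ for all $t$. One can generate ${\bf H}'_tx_t+Z_t$ from $\sqrt P\,{\bf H}'_t+{\bf Z}_t$, where ${\bf Z}_t$ has independent $\mathcal{CN}(0,1)$ entries, by multiplying by $x_t/\sqrt P$ and adding independent noise. The same is true for ${\bf H}''$. The left side of~\eqref{eq:tc} is the divergence between the joint law of the blocks and the product of their marginals. The left side of~\eqref{eq:genie} is the mutual information between ${\bf H}''$ and the string. Data processing thus gives both bounds without their last terms.

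For general $x$, write $x_t=\rho_t\tilde x_t$ with $\rho_t=\max(1,\|x_t\|/\sqrt P)$. Each of the covariance matrices satisfies ${\bf K}(x)={\bf I}+{\bf D}({\bf K}(\tilde x)-{\bf I}){\bf D}$, where ${\bf D}\succeq{\bf I}$ is diagonal and has each $\rho_t$ repeated $N$ times. Hence $\det{\bf K}(\tilde x)\le\det{\bf K}(x)\le(\det{\bf D})^2\det{\bf K}(\tilde x)$. Since $\log\rho_t^2\le\|x_t\|^2/P$, we obtain~\eqref{eq:tc}--\eqref{eq:genie}.

Now let $C_R$ be the capacity without feedback of one block whose CSIR $S_{R[i]}$ is a whitened version of ${\bf H}''_{[i]}$. This is a channel as in Sec.~\ref{subsec:model} with $D=0$ and $m,n,r=O(L)$, where the implied constants in this proof depend only on $M,N$. For any adaptive codeword over the $k$ blocks we have $\Yt_{[i]}=F(X_{[i]},W_{[i]})$, where $W_{[i]}$ is standard Gaussian but need not be independent of $X_{[i]}$. Insert $w=W_{[i]}$ in~\eqref{eq:qyx} and use $\det{\bf Q}\le\det({\bf GG}^\tp)=(\det{\bf K}')^2$ to obtain
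\begin{align*}
 \E{-\log q(\Yt_{[i]}|X_{[i]})}\le\E{\log\det{\bf K}'(X_{[i]})}+O(L).
\end{align*}
We have $h(Y_{[i]}|S_{R[i]})=h(\Yt_{[i]})+O(L)$, so~\eqref{eq:duality} and~\eqref{eq:pointwise} give
\begin{align*}
 h(Y_{[i]}|S_{R[i]})\le LC_R+\lambda\left(\E{\|X_{[i]}\|^2}-LP\right)+\E{\log\det{\bf K}'(X_{[i]})}+O(L\log 2L).
\end{align*}
Therefore, we have
\begin{align}
 I(A;Y^{kL})\le I(A;Y^{kL}|{\bf H}'')
 &\overset{(a)}{\le}\sum_{i=1}^k h(Y_{[i]}|S_{R[i]})-\E{\log\det(\pi e\,{\bf K}'(X^{kL}))}\nonumber\\
 &\overset{(b)}{\le}kL\left(C_R+\beta'_L-\beta'_{kL}+O(\log2L)\right)
 \label{eq:stat-upper}
\end{align}
where $(a)$ uses~\eqref{eq:causal-entropy}, and $(b)$ uses~\eqref{eq:tc} and the power constraint. Other lengths can be padded to a multiple of $L$, so $\bar C_{\rm FB}\le C_R+\beta'_L-\beta'_\infty+O(\log2L)$.

Without feedback, use independent and identically distributed input blocks. Then
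\begin{align*}
 I(X^{kL};Y^{kL})&\ge I(X^{kL};Y^{kL},{\bf H}'')-I({\bf H}'';Y^{kL}|X^{kL},{\bf H}')\\
 &\ge k\,I(X_{[1]};Y_{[1]},S_{R[1]})-kL(\beta''_{kL}+N)
\end{align*}
where the last step uses the independence of the blocks and~\eqref{eq:genie}. Hence $\bar C\ge C_R-\beta''_\infty-N$, and~\eqref{eq:blocks} follows.
\end{proof}

\subsection{High SNR}
We need blocks that are long enough for $\beta'_L$ to be near $\beta'_\infty$, and short enough for $\log L$ to be small compared to $\log P$. Call a family of subspaces $\set E(f)\subseteq\mathbb C^{MN}$ \emph{piecewise smooth} if $[0,1)$ splits into finitely many intervals with the following property. On each interval, $\set E(f)$ has an orthonormal basis whose vectors are restrictions of infinitely differentiable functions of period one. The next lemma is a time-bandwidth dimension count in the spirit of~\cite{Slepian78}.

\begin{lemma}\label{lem:spectral}
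Suppose the range of ${\bf S}'(f)$ lies in a piecewise smooth $\set E(f)$, and let $d=\int_0^1\dim\set E(f)\,df$. Choose $L=\kappa^3$ with $\kappa=\lceil P^\epsilon\rceil$ and a fixed $0<\epsilon<1/6$. Then $\beta'_L\le d\log P+O(1)$ as $P\to\infty$. If $\set E(f)$ is piecewise constant, the same holds with $\kappa=\lceil\log P\rceil$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:spectral}.
\end{proof}

\begin{theorem}\label{thm:stationary}
Consider the stationary Gaussian model above with any $M$, $N$, and $\bar{\bf H}$, and let $P\to\infty$.
\begin{enumerate}
\item If ${\bf S}(f)$ has the form~\eqref{eq:spectra}, then $\bar C_{\rm FB}(P)-\bar C(P)=o(\log P)$.
\item Suppose $[0,1)$ splits into finitely many intervals on which the range of ${\bf S}(f)$ is constant and the logarithms of its non-zero eigenvalues are integrable. Then $\bar C_{\rm FB}(P)-\bar C(P)=O(\log\log P)$.
\end{enumerate}
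\end{theorem}
\begin{proof}
For part 2), choose $\set F=[0,1)$, $\set E(f)$ as the range of ${\bf S}(f)$, and $L=\lceil\log P\rceil^3$. Then $\beta''_\infty=0$ and $\beta'_\infty\ge d\log P-O(1)$. Now apply Lemmas~\ref{lem:blocks} and~\ref{lem:spectral}.

For part 1), fix $0<\epsilon<1/6$. Classify the frequencies by the set $\set I=\{i:s_i(f)>0\}$ and the rank $k$ of ${\bf S}(f)$. There are finitely many classes, and on each class ${\bf S}(f)$ has the same range as ${\bf A}_{\set I}(f)=\sum_{i\in\set I}{\bf A}_i(f)$. Choose a compact subset of each class, avoiding $f=0$ and the exceptional points, so that their union $\set F$ has measure at least $1-\epsilon$.

At each point of such a compact set, ${\bf A}_{\set I}$ has exactly $k$ positive eigenvalues. The eigenspace of its $k$ largest eigenvalues therefore has a smooth orthonormal basis near this point. Partition $[0,1)$ into intervals so short that each meets at most one of the compact sets and, if it does, has its closure in one such neighborhood. Let $\set E(f)$ be that eigenspace on these intervals, and $\{0\}$ on the others. This family is piecewise smooth and equals the range of ${\bf S}(f)$ on $\set F$. By dominated convergence,
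\begin{align*}
 \lim_{P\to\infty}\frac{\beta'_\infty}{\log P}=\int_{\set F}\operatorname{rank}{\bf S}(f)\,df\ge d-MN\epsilon,\qquad
 \lim_{P\to\infty}\frac{\beta''_\infty}{\log P}\le MN\epsilon.
\end{align*}
Lemmas~\ref{lem:blocks} and~\ref{lem:spectral} now bound the gain by $\big((2MN+3c)\epsilon+o(1)\big)\log P$. Since $c$ does not depend on $\epsilon$, the claim follows.
\end{proof}

\begin{remark}
Part 2) includes ${\bf S}(f)=s(f)\,{\bf A}$ with any spatial correlation matrix ${\bf A}$ and with a rectangular or Clarke Doppler spectrum $s(f)$.
\end{remark}

\section{Flat Fading with One Receive Antenna}
\label{sec:miso}
With one receive antenna and no ISI, a direct argument removes the dependence on the block length. The transmitter simulates the feedback system offline and sends randomly scaled versions of the simulated inputs.

\begin{theorem}\label{thm:miso}
Let $Y_\ell=H_\ell^\dag X_\ell+Z_\ell$ with $H_\ell\in\mathbb C^M$. Suppose $(H^L,S_R)$ is a constant plus a CSCG vector with any covariance matrix. Then for all $L$ and $P$ we have
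\begin{align}
 \CF(P)-C(P)\le\log(M+1)+\log4+3\gamma-1<\log(M+1)+2.12.
 \label{eq:miso}
\end{align}
\end{theorem}
\begin{proof}
Let $X^L,Y^L$ be generated by an adaptive codeword. Consider an independent copy of the channel, marked by primes, with inputs $X'_\ell=U_\ell X_\ell$. The $U_\ell\sim\mathcal{CN}(0,1)$ are independent of each other and of everything else. These inputs meet the power constraint and use no feedback from the copy.

Write ${\bf K}(X)={\bf I}+{\bf A}$ and ${\bf U}={\rm diag}(U_1,\dots,U_L)$. Then $\det{\bf K}(X')=\det({\bf I}+{\bf A}^{1/2}{\bf U}^\dag{\bf U}{\bf A}^{1/2})$, and concavity gives $\E{\log\det{\bf K}(X')}\le\E{\log\det{\bf K}(X)}$. Dropping the superscripts $L$, we thus have
\begin{align}
 I(A;Y|S_R)-I(X';Y'|S'_R)&\overset{(a)}{\le}h(Y)-h(Y'|S'_R)\nonumber\\
 &\overset{(b)}{=}h(Y|Y',S'_R)-h(Y'|Y,S'_R)\nonumber\\
 &\overset{(c)}{\le}\sum_{\ell=1}^L\Big(h(Y_\ell|Y'_\ell)-\E{\log(\pi eV_\ell)}\Big)
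 \label{eq:miso-steps}
\end{align}
where $V_\ell=1+|H_\ell'^\dag X_\ell|^2$. Step $(a)$ uses~\eqref{eq:causal-entropy}, and $(b)$ uses the independence of $Y$ and $S'_R$. For $(c)$, condition the second entropy also on $X$ and $H'$, which makes the $Y'_\ell$ independent $\mathcal{CN}(0,V_\ell)$ variables.

Fix $\ell$ and drop this index. Define ${\bf R}=\E{HH^\dag}$, $\sigma^2=1+X^\dag{\bf R}X$, and $b=M+1$. We have $\E{|Y'|^2/\sigma^2}=1$. The Cauchy--Schwarz inequality gives $|Y|^2\le\sigma^2(\|{\bf R}^{-1/2}H\|^2+|Z|^2)$, with a pseudo-inverse if necessary. Hence $\E{|Y|^2/\sigma^2}\le b$, however $X$ depends on $H$. Apply~\eqref{eq:duality} with the conditional density
\begin{align*}
 q(y|y')=\frac{b|y'|^2}{\pi\,(b|y'|^2+|y|^2)^2}
\end{align*}
and use $\E{\log|Y'|^2}=\E{\log V}-\gamma$. Each summand in~\eqref{eq:miso-steps} is then at most
\begin{align*}
 2\,\E{\log\frac{b|Y'|^2+|Y|^2}{\sigma^2}}-2\,\E{\log\frac{V}{\sigma^2}}-\log b+\gamma-1.
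\end{align*}
The first term is at most $2\log(2b)$ by Jensen's inequality. The second, with its sign, is at most $2\gamma$ by~\eqref{eq:jensen-gap}.
\end{proof}

\begin{remark}
The bound is uniform in $L$, so it also applies to $\bar C_{\rm FB}-\bar C$ for $N=1$ and every ${\bf S}(f)$. It is tight up to an additive constant. For $L=1$ and $S_R=H\sim\mathcal{CN}(0,{\bf I})$ we have $C(P)=\E{\log(1+P\|H\|^2/M)}$~\cite{Telatar99}, and beamforming gains $\log M$ as $P\to\infty$.
\end{remark}

\section{Channels with Large Feedback Gains}
\label{sec:large}
\subsection{Rayleigh Fading with ISI}
One might expect that the bound in Theorem~\ref{thm:block} can be replaced by a function of $M$ and $N$ alone, as for additive noise. We show that it cannot. The idea is to build a channel with many mutually exclusive modes, each of which uses a constant fraction of the block.

Let $k\ge1$, $K=2^k$, $L=2K$, and $M=N=1$. Index the first $K$ inputs and the last $K$ outputs by the subsets $u,v$ of $\{1,\dots,k\}$. The other inputs have no effect, and the other outputs are noise only. Consider
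\begin{align}
 Y_v=\sum_{i\notin v}H_i\,X_{v\cup\{i\}}+G_{vv}X_v+\frac1{\sqrt K}\sum_{u\subsetneq v}G_{vu}X_u+Z_v
 \label{eq:cube}
\end{align}
where all $H_i$, $G_{vu}$, $Z_v$ are independent $\mathcal{CN}(0,1)$ variables and $S_R=H^k$.

\begin{theorem}\label{thm:isi}
The single-antenna channel~\eqref{eq:cube} with $S_R=H^k$ has
\begin{align}
 \limsup_{P\to\infty}\,[\CF(P)-C(P)]\ge\frac14\,\E{\log\max_{1\le i\le k}|H_i|^2}-4.
 \label{eq:isi}
\end{align}
The right side grows as $\frac14\log\log k$, so the gain per symbol is unbounded over these channels.
\end{theorem}
\begin{proof}
With feedback, choose the $i$ with the largest $|H_i|$. Send independent $\mathcal{CN}(0,P)$ symbols on the $u$ that contain $i$, and zero elsewhere. The $K/2$ outputs with $i\notin v$ are $Y_v=H_iX_{v\cup\{i\}}+Z_v$, so
\begin{align*}
 L\,\CF(P)\ge\frac K2\left(\log P+\E{\log\max\nolimits_i|H_i|^2}\right).
\end{align*}
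Appendix~\ref{app:cube} shows that, for $P=2^t$ with integer $t$,
\begin{align}
 \limsup_{t\to\infty}\left[LC(P)-\frac K2\log P\right]\le K(3+\log32).
 \label{eq:cube-converse}
\end{align}
Subtract and divide by $L=2K$.
\end{proof}

\subsection{Singular Fading}
Consider $L=1$, $M=N\ge2$, and a direct link together with a keyhole path:
\begin{align}
 Y=({\bf I}+GV^\dag)X+Z,\qquad S_R=V
 \label{eq:keyhole}
\end{align}
where $G,V,Z$ are independent $\mathcal{CN}(0,{\bf I})$ vectors. The fading is Gaussian given the CSIR. However, the fading and CSIR together have no density on the affine space that they span, so~\eqref{eq:D} fails.

\begin{proposition}\label{prop:singular}
The channel~\eqref{eq:keyhole} has $\CF(P)\ge(N-1)\log(1+P/(N-1))$, while $C(P)\le\log\log P+O(1)$ as $P\to\infty$.
\end{proposition}
\begin{proof}
With feedback, send a white CSCG vector in the orthogonal complement of $V$, so that $Y=X+Z$. Without feedback,~\eqref{eq:jensen-gap} gives
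\begin{align*}
 h(Y|X,V)=N\,\E{\log\left(\pi e(1+|V^\dag X|^2)\right)}\ge N\,\E{\log(1+\|X\|^2)}-O(1).
\end{align*}
Apply~\eqref{eq:duality} with $q(y)$ proportional to $(1+\|y\|^2)^{-N}e^{-\|y\|^2/P}$, a function whose integral is $O(\log P)$. Since $\E{1+\|Y\|^2\,|\,X}=(N+1)(1+\|X\|^2)$, Jensen's inequality gives
\begin{align*}
 h(Y|V)\le h(Y)\le N\,\E{\log(1+\|X\|^2)}+\log\log P+O(1).
\end{align*}
The difference of the two entropies is $I(X;Y,V)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
For block fading with jointly Gaussian coefficients and CSIR, adaptive codewords improve on codes without feedback by at most a constant that does not depend on the SNR. Every high-SNR term that grows without bound is therefore the same with and without feedback. The constant grows slowly enough with the block length to show that feedback also preserves the pre-log of stationary Gaussian MIMO fading with spectra~\eqref{eq:spectra}. The dependence on the block length disappears for flat fading with one receive antenna, but not for ISI.

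Several questions remain open. We do not know the worst-case growth of the gain with $L$; the upper bound is logarithmic for Gaussian fading and CSIR with $r_R=O(L)$, while Theorem~\ref{thm:isi} gives order $\log\log\log L$. We also do not know whether flat MIMO fading has a bound that depends only on $M$ and $N$. Finally, for $N>1$, our results do not cover rank-deficient spectra whose range is an arbitrary measurable function of frequency.

\appendices

\section{Proof of Lemma~\ref{lem:poly}}
\label{app:poly}
Let $f=|g|^{-1/(2n)}$, $\epsilon=1/(2k+1+\|z_0\|^2)$, and $1-\epsilon\le b\le1$. Convexity gives $\|bz+(1-b)z_0\|^2\le\|z\|^2+\epsilon\|z_0\|^2$, and thus $\varphi(z)\le e^{\epsilon\|z_0\|^2/2}\varphi(bz+(1-b)z_0)$. A change of variables yields
\begin{align}
 \int f(z)\varphi(z)\,dz\le b^{-k}e^{\epsilon\|z_0\|^2/2}\int f\left(z_0+\frac{z-z_0}{b}\right)\varphi(z)\,dz.
 \label{eq:dilation}
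\end{align}
Both $\epsilon$ and $-\log b$ are at most $1/(2k+\|z_0\|^2)$, so the factor in front of the integral is at most $\sqrt e$.

For fixed $z$, we may factor $g(z_0+\alpha(z-z_0))=\prod_{i=1}^n(1-c_i\alpha)$ with complex $c_i$, some of which may be zero. We have $|1-c_i/b|\ge|b-\Re c_i|$. By the inequality of arithmetic and geometric means,
\begin{align*}
 f\left(z_0+\frac{z-z_0}{b}\right)\le\frac1n\sum_{i=1}^n|b-\Re c_i|^{-1/2}.
\end{align*}
The average of the right side over $b\in[1-\epsilon,1]$ is at most $\epsilon^{-1}\int_{-\epsilon/2}^{\epsilon/2}|t|^{-1/2}dt=\sqrt{8/\epsilon}$. Averaging~\eqref{eq:dilation} over $b$ thus gives $\int f\varphi\le\sqrt{8e/\epsilon}$. The lemma follows by applying~\eqref{eq:DV} to $\log f$. Applying~\eqref{eq:DV} to $\log\max(1,f)$ further shows that the negative part of $\log|g(\zeta)|$ has mean at most $2n\big(D+\log(1+\sqrt{8e/\epsilon})\big)$.

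\section{Proof of Proposition~\ref{prop:pointwise}}
\label{app:pointwise}
For $\lambda>0$, define
\begin{align*}
 \Lambda(x,u)=-\log q(u|x)+\lambda\|x\|^2,\qquad
 \phi(u)=\min_x\Lambda(x,u),\qquad
 \psi=\log\int_{\mathbb R^n}e^{-\phi(u)}du.
\end{align*}
The function $\Lambda$ is smooth and $\Lambda(x,u)-\lambda\|x\|^2$ is bounded below. The minimum thus exists and is continuous in $u$. Let $\Delta_1$ be~\eqref{eq:Delta0} with $355$ replaced by the smaller number $48e^2$. We will show that
\begin{align}
 \psi\le\sup_X\left[I(X;\Yt)-\lambda\E{\|X\|^2}\right]+\Delta_1
 \label{eq:goal}
\end{align}
where the supremum is over bounded $X$ that are independent of $W$.

This suffices. Let $\lambda_0\ge0$ be a supergradient of the concave function $C$ at $P$, and choose $\lambda>\lambda_0$ with $(\lambda-\lambda_0)LP\le\Delta_0-\Delta_1$. The supremum in~\eqref{eq:goal} is at most $LC(P)-\lambda_0LP$, so $\psi\le LC(P)-\lambda LP+\Delta_0$. The density $q(y)=e^{-\phi(y)-\psi}$ then satisfies~\eqref{eq:pointwise}.

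\subsection{Choice of the Input}
Fix a closed ball $\set B\subset\mathbb R^n$ and $\eta>0$. Let $U$ have the density $e^{-\phi(u)-\psi_{\set B}}$ on $\set B$, where $\psi_{\set B}=\log\int_{\set B}e^{-\phi}$. Minimizers of $\Lambda(\cdot,u)$ can be degenerate, so we perturb by a linear term. For $u\in\set B$ and $\|c\|\le1$, all minimizers of $\Lambda(x,u)-c^\tp x$ lie in one bounded set. For small $\|c\|$, they therefore satisfy
\begin{align}
 \Lambda(x,u)\le\phi(u)+\eta.
 \label{eq:near-min}
\end{align}
By Sard's theorem, for each $u$, almost every $c$ is a regular value of $x\mapsto\nabla_x\Lambda(x,u)$. The exceptional pairs $(u,c)$ form a $\sigma$-compact set. By Fubini's theorem, we may fix a small $c$ that is a regular value for almost every $u$.

By the implicit function theorem, the set of $(x,u)$ with $\nabla_x\Lambda=c$ and $\det\nabla_x^2\Lambda\ne0$ is a countable union of graphs of smooth functions $x=\xi_i(u)$ on open sets. For almost every $u\in\set B$, some $\xi_i(u)$ minimizes $\Lambda(x,u)-c^\tp x$. Let $\xi(u)$ be the one with the least index. Up to a null set, this partitions $\set B$ into countably many Borel sets on which $\xi=\xi_i$. Derivatives of $\xi$ refer to those of $\xi_i$.

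Define $\omega(u)=\hat w(\xi(u),u)$ with $\hat w$ from~\eqref{eq:what}, and let $\omega_S(u)$ be its state part. Both $\xi$ and $\omega$ are bounded on $\set B$. On the whole domain of each $\xi_i$ we have
\begin{align}
 F(\xi(u),\omega(u))=u.
 \label{eq:identity}
\end{align}
The channel input is $X=\xi(U)$, where $U$ is independent of $W$.

Let $T\sim\set N(0,1)$ be independent of $(U,W)$, and define
\begin{align}
 V=W-T\,\omega(U),\qquad \Phi_{t,v}(u)=F\big(\xi(u),\,t\,\omega(u)+v\big).
\end{align}
The true output is $\Yt=F(X,W)=\Phi_{T,V}(U)$, while $\Phi_{1,0}$ is the identity map. We write $\Phi'_{t,v}$ for the Jacobian matrix with respect to $u$.

\subsection{Number of Preimages}
Fix $t,v,y$. We claim that at most
\begin{align}
 B_0=3^n(2r+3)^m
\end{align}
points $u$ satisfy $\Phi_{t,v}(u)=y$ and $\det\Phi'_{t,v}(u)\ne0$. Each such point gives a solution $(\xi(u),u)$ of the $m+n$ equations
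\begin{align}
 \nabla_x\Lambda(x,u)=c,\qquad F\big(x,\,t\,\hat w(x,u)+v\big)=y.
 \label{eq:system}
\end{align}
By the Schur complement formula, the Jacobian determinant of this system at the solution is $\det\nabla_x^2\Lambda\cdot\det\Phi'_{t,v}(u)\ne0$.

Now substitute $u={\bf B}x+{\bf Q}(x)\nu$. The map $(x,\nu)\mapsto(x,u)$ is a diffeomorphism of $\mathbb R^{m+n}$. Writing $\partial_i=\partial/\partial x_i$, the system~\eqref{eq:system} becomes
\begin{align*}
 \frac{\partial_i\det{\bf Q}(x)}{2\det{\bf Q}(x)}-({\bf B}^\tp\nu)_i-\frac12\nu^\tp(\partial_i{\bf Q}(x))\,\nu+2\lambda x_i&=c_i,\qquad i=1,\dots,m\\
 {\bf B}x+t\,{\bf Q}(x)\,\nu+{\bf G}(x)\,v&=y.
\end{align*}
Multiply the first $m$ equations by the positive polynomial $\det{\bf Q}(x)$. The Jacobian matrix remains invertible at our solutions. We now have $m$ polynomial equations of degree at most $2r+3$ and $n$ of degree at most $3$, so B\'ezout's theorem proves the claim. By the area formula, applied on each of the Borel sets, every density $p$ on $\mathbb R^n$ satisfies
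\begin{align}
 \int_{\set B}p(\Phi_{t,v}(u))\,|\det\Phi'_{t,v}(u)|\,du\le B_0.
 \label{eq:area}
\end{align}

\subsection{Jacobian Determinant}
The chain rule and $T\omega(U)+V=W$ give $\det\Phi'_{T,V}(U)=g_U(T,S)$, where
\begin{align*}
 g_u(t,s)=\det\big({\bf H}(s)\,\xi'(u)+t\,{\bf G}(\xi(u))\,\omega'(u)\big).
\end{align*}
For each $u$, this is a polynomial of degree at most $n$ on $\mathbb R^{r+1}$. Differentiating~\eqref{eq:identity} shows that $g_u(1,\omega_S(u))=1$. The vector $(T,S)$ is independent of $U$ and has divergence $D$ from $\set N(0,{\bf I})$. Lemma~\ref{lem:poly} thus gives
\begin{align}
 \E{\log|g_U(T,S)|}&\ge-n\,\E{\log\left(8e\,(2r+4+\|\omega_S(U)\|^2)\right)}-2nD\nonumber\\
 &\ge-n\log(16e(r+2))-\frac n{2r}\E{\|\omega_S(U)\|^2}-2nD
 \label{eq:jacobian}
\end{align}
where we used $\log(1+z)\le z$.

\subsection{Entropies}
The output $\Yt$ has a density $p$ because $W$ has a density and ${\bf G}(x)$ has full row rank. Consider
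\begin{align*}
 \Xi=\frac{p(\Yt)\,|g_U(T,S)|\,\varphi(V)}{p_U(U)\,p_W(W)}.
\end{align*}
The joint density of $(U,T,V)$ is $p_U(u)\varphi(t)p_W(v+t\omega(u))$. Integrating over $u$ first and using~\eqref{eq:area}, we find $\E{\Xi}\le B_0$. Hence $\E{\log\Xi}\le\log B_0$.

This expectation may be split into its terms. The negative part of $\log p(\Yt)$ is integrable because $\Yt$ has finite variance. The negative part of $\log|g_U(T,S)|$ is integrable by the last statement of Appendix~\ref{app:poly}, since $\omega$ is bounded. The remaining terms are integrable. Moreover, $\E{T}=0$ and $\E{T^2}=1$ give
\begin{align*}
 \E{\log\frac{p_W(W)}{\varphi(V)}}=D+\frac12\E{\|V\|^2-\|W\|^2}=D+\frac12\E{\|\omega(U)\|^2}.
\end{align*}
We obtain
\begin{align}
 h(\Yt)\ge h(U)+\E{\log|g_U(T,S)|}-D-\frac12\E{\|\omega(U)\|^2}-\log B_0.
 \label{eq:hY}
\end{align}
Next, $h(U)=\psi_{\set B}+\E{\phi(U)}$. By~\eqref{eq:near-min},~\eqref{eq:qyx}, and~\eqref{eq:Sigma}, we have
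\begin{align}
 h(U)\ge\psi_{\set B}-\eta+\E{\frac12\log\det(2\pi{\bf Q}(X))+\lambda\|X\|^2+\frac12\|\omega(U)\|^2+\frac n{2r}\|\omega_S(U)\|^2}.
 \label{eq:hU}
\end{align}
The terms with $\omega$ cancel when~\eqref{eq:jacobian} and~\eqref{eq:hU} are inserted in~\eqref{eq:hY}. This is the reason for the choice~\eqref{eq:Sigma}.

Finally, ${\bf\Pi}={\bf\Sigma}^{1/2}{\bf G}^\tp{\bf Q}^{-1}{\bf G}{\bf\Sigma}^{1/2}$ is an orthogonal projection of rank $n$ for every $x$. Its diagonal entries are at most one, so
\begin{align*}
 \tr({\bf G}^\tp{\bf Q}^{-1}{\bf G})=\tr({\bf\Sigma}^{-1}{\bf\Pi})=n+\frac nr\sum_{i=1}^r\Pi_{ii}\le2n.
\end{align*}
Since $W$ is independent of $X$ and $\E{WW^\tp}={\bf I}$, it follows that
\begin{align}
 h(\Yt|X)\le\E{-\log q(\Yt|X)}\le\frac12\E{\log\det(2\pi{\bf Q}(X))}+n.
 \label{eq:hYX}
\end{align}
Combining~\eqref{eq:jacobian}--\eqref{eq:hYX} gives
\begin{align*}
 I(X;\Yt)-\lambda\E{\|X\|^2}&\ge\psi_{\set B}-\eta-n-n\log(16e(r+2))-(2n+1)D-\log B_0\\
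 &=\psi_{\set B}-\eta-\Delta_1.
\end{align*}
Letting $\eta\to0$ and $\set B$ grow to $\mathbb R^n$ proves~\eqref{eq:goal}.

\section{Proof of Lemma~\ref{lem:spectral}}
\label{app:spectral}
For large $P$ we have $\kappa\ge\log P$ and $L^2\le P$. Let $\chi$ be the indicator of an integer interval, convolved $\kappa$ times with the uniform distribution on $\kappa$ successive integers. Choose the interval so that $\chi(t)=1$ for $1-\kappa\le t\le L+\kappa$ and $\chi$ is supported on $L'=L+2\kappa^2$ successive integers. Let $\hat\chi(f)=\sum_t\chi(t)e^{-j2\pi ft}$ with $j=\sqrt{-1}$. If $f$ has distance at least $2/\kappa$ from the integers, then each uniform distribution contributes a factor of magnitude at most $1/4$, so $|\hat\chi(f)|\le L'4^{-\kappa}\le L'/P$. The inverse discrete Fourier transform gives
\begin{align}
 e^{j2\pi ft}=\frac1{L'}\sum_{k=0}^{L'-1}\hat\chi(k/L'-f)\,e^{j2\pi kt/L'},\qquad 1-\kappa\le t\le L+\kappa.
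 \label{eq:dft}
\end{align}
Keeping only the $k$ for which $k/L'$ is within cyclic distance $2/\kappa$ of $f$ causes an error of at most $L'/P$.

Consider one of the intervals $\set J$ of the family $\set E(f)$ and one of its basis functions $a(f)=\sum_\tau a_\tau e^{j2\pi f\tau}$. Let $\tilde a(f)$ be the sum restricted to $|\tau|\le\kappa$. The coefficients decay faster than any power of $|\tau|$, so $\|a(f)-\tilde a(f)\|=O(1/P)$ for $\kappa=\lceil P^\epsilon\rceil$. For constant $a$, the error is zero for any $\kappa$. Apply~\eqref{eq:dft} to each $e^{j2\pi f(t+\tau)}$. For all $f\in\set J$, the stacked vector $(e^{j2\pi ft}a(f))_{t=1}^L$ is then within distance $O(L^{3/2}/P)$ of the span of the vectors
\begin{align*}
 \left(e^{j2\pi kt/L'}\,\tilde a(k/L')\right)_{t=1}^L,\qquad k/L'\text{ within cyclic distance }2/\kappa\text{ of }\set J.
\end{align*}
There are at most $L'(|\set J|+4/\kappa)+1$ such vectors, where $|\set J|$ is the length of $\set J$. The sum $\set T$ of these spans over all intervals and basis functions has dimension at most $dL+O(\kappa^2)$.

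We have ${\bf S}'(f)\preceq\tr{\bf S}(f)\cdot\sum_a a(f)a(f)^\dag$, where the sum is over the basis of $\set E(f)$. Integrating over $f$, the compression of the covariance matrix ${\bf R}'_L$ to $\set T^\perp$ has trace $O(L^3/P^2)$. Now apply Fischer's determinant inequality to $\set T\oplus\set T^\perp$. Use $\log(1+Pz)\le\log P+z$ on $\set T$ and $\log(1+Pz)\le Pz$ on $\set T^\perp$ to obtain
\begin{align*}
 \log\det({\bf I}+P\,{\bf R}'_L)\le(\dim\set T)\log P+\tr{\bf R}'_L+O(L^3/P)\le dL\log P+O(L).
\end{align*}

\section{Proof of~\eqref{eq:cube-converse}}
\label{app:cube}
\subsection{Power Levels}
We sort the inputs by their power levels; see~\cite{Lapidoth05} for a related use of power orderings. Let $J$ be the vector with entries $J_u=\lfloor\log_2(1+|X_u|^2)\rfloor$. For a value $\alpha$ of $J$, define
\begin{align*}
 \theta_v=2^{\alpha_v}+\frac1K\sum_{u\subsetneq v}2^{\alpha_u},\qquad
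 {\bf\Theta}={\rm diag}(\theta_v),\qquad {\bf D}={\rm diag}(2^{\alpha_u}).
\end{align*}
Let ${\bf H}$ be the $K\times K$ matrix of the first sum in~\eqref{eq:cube}. Given $X$ and $S_R$, the $Y_v$ are independent and Gaussian with variances between $\theta_v/2$ and $2\theta_v$. With ${\bf Q}_\alpha=\E{XX^\dag|J=\alpha}$, the maximum entropy bound gives
\begin{align}
 I(X;Y|S_R,J=\alpha)&\le K\log4+\E{\log\det\left({\bf I}+\tfrac12{\bf\Theta}^{-1}{\bf H}{\bf Q}_\alpha{\bf H}^\dag\right)}\nonumber\\
 &\le K\log8+R(\alpha),\qquad R(\alpha):=\E{\log\det\left({\bf I}+{\bf\Theta}^{-1}{\bf H}{\bf D}{\bf H}^\dag\right)}.
 \label{eq:Ralpha}
\end{align}
The last step uses $\det({\bf I}+{\bf A}_1{\bf A}_2)\le\det({\bf I}+{\bf A}_1)\det({\bf I}+{\bf A}_2)$ for ${\bf A}_1,{\bf A}_2\succeq{\bf 0}$. We chose ${\bf A}_2=\frac12{\bf D}^{-1/2}{\bf Q}_\alpha{\bf D}^{-1/2}$, whose diagonal entries are at most one, and applied Hadamard's inequality.

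For $P=2^t\ge1$, the power constraint gives $\sum_u\E{2^{J_u-t}}\le3K$. We have $I(X;Y|S_R)\le H(J)+I(X;Y|S_R,J)$, and $H(J)+\E{f(J)}\le\log\sum_\alpha e^{f(\alpha)}$ for any function $f$. Hence
\begin{align}
 LC(P)-\frac K2\log P\le K(3+\log8)+\log\Omega_t,\qquad
 \Omega_t=\sum_\alpha2^{-tK/2}\exp\Big(R(\alpha)-\sum_u2^{\alpha_u-t}\Big).
 \label{eq:Omega}
\end{align}
It remains to show that $\limsup_t\Omega_t\le4^K$.

\subsection{Dominant Levels}
By the Cauchy--Binet formula, the determinant in $R(\alpha)$ is
\begin{align}
 \sum_{|\set U|=|\set V|}|\det{\bf H}_{\set V,\set U}|^2\,\frac{\prod_{u\in\set U}2^{\alpha_u}}{\prod_{v\in\set V}\theta_v}
 \label{eq:minors}
\end{align}
where $\set U$ and $\set V$ are sets of columns and rows. A minor vanishes unless there is a bijection $v\mapsto u(v)$ from $\set V$ to $\set U$ that adds one element to each $v$. Fix such a bijection.

For integer $\tau\ge1$, let $\set A_\tau=\{u:\alpha_u\ge\tau\}$, and let $\bar{\set A}_\tau$ be the family of sets that contain a member of $\set A_\tau$. Let $\mu_\tau$ be the number of $v\in\set V$ with $v\notin\bar{\set A}_\tau$ and $u(v)\in\set A_\tau$. Since $\theta_v\ge\max_{u\subseteq v}2^{\alpha_u}/K$, the fraction in~\eqref{eq:minors} is at most $K^K2^{\sum_\tau\mu_\tau}$. We have
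\begin{align*}
 \mu_\tau\le\min\left(|\set A_\tau|,\,K-|\bar{\set A}_\tau|\right)\le K/2.
\end{align*}
Suppose $\mu_\tau=K/2$. Then $\set A_\tau=\bar{\set A}_\tau$ has $K/2$ members, and every $v$ outside this family is mapped into it. The empty set is outside, so the family contains a singleton $\{i\}$. By counting, $\set A_\tau=\{u:i\in u\}$. Call the level $\tau$ \emph{good} if $\set A_\tau$ has this form. All other levels have $\mu_\tau\le K/2-1$.

Let $b_1$ be the number of levels in $\{1,\dots,t\}$ that are not good, and let $b_2=\max(0,\max_u\alpha_u-t)$. Then $\sum_\tau\mu_\tau\le(t+b_2)K/2-b_1$. The summand of $\Omega_t$ is thus at most
\begin{align}
 c_k\,2^{b_2K/2-b_1}\exp\left(-2^{b_2}\right)
 \label{eq:dominate}
\end{align}
where $c_k$ depends only on $k$. The $\set A_\tau$ are nested, so the good levels form an interval and share the same $i$. Every $\alpha_u$ therefore lies in $[0,b_1]\cup[t-b_1,t+b_2]$, and at most $(2b_1+b_2+2)^K$ vectors $\alpha$ have given values $b_1,b_2$. By~\eqref{eq:dominate}, the contribution of the $\alpha$ with $b_1+b_2>b$ tends to zero as $b\to\infty$, uniformly in $t$.

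For $t>b$, each remaining $\alpha$ has the following form for some $i$: we have $\alpha_u=t+\delta_u$ if $i\in u$ and $\alpha_u=\delta_u\ge0$ if $i\notin u$, where $|\delta_u|\le b$. Fix $i$ and $\delta$, and let $t\to\infty$. A fraction in~\eqref{eq:minors} has order $2^{tK/2}$ only if $\set U$ includes every set that contains $i$ and $\set V$ includes none. All other fractions have smaller order. Since $|\set U|=|\set V|$, exactly one minor qualifies, and its matrix is $H_i{\bf I}$ of size $K/2$. The sum~\eqref{eq:minors} divided by $2^{tK/2}$ is bounded by a polynomial in $|H_1|,\dots,|H_k|$ that does not depend on $t$. Fatou's lemma, $\E{\log|H_i|^2}<0$, and $\theta_v\ge2^{\alpha_v}$ thus give
\begin{align*}
 \limsup_{t\to\infty}\,2^{-tK/2}e^{R(\alpha)}\le\prod_{u:\,i\in u}2^{\delta_u}\prod_{v:\,i\notin v}2^{-\delta_v}.
\end{align*}
Sum over $i$ and $\delta$, and then let $b\to\infty$. We obtain
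\begin{align*}
 \limsup_{t\to\infty}\Omega_t\le k\Big(\sum_{\delta\in\mathbb Z}2^\delta e^{-2^\delta}\Big)^{K/2}\Big(\sum_{\delta\ge0}2^{-\delta}\Big)^{K/2}\le k\,2^K\le4^K
\end{align*}
where we used $2^\delta e^{-2^\delta}\le2\int_{2^{\delta-1}}^{2^\delta}e^{-z}dz$. Inserting this in~\eqref{eq:Omega} proves~\eqref{eq:cube-converse}.

\end{document}
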